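\documentclass[twocolumn]{article}

\usepackage[T1]{fontenc}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amsthm}

\newtheorem{prob}{Problem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\prname}[1]{\textsc{#1}}
\newcommand{\np}{\mathbf{NP}}
\newcommand{\rp}{\mathbf{RP}}
\newcommand{\F}{\mathcal{F}}

\title{Just Look at the First Row:\\A Short Proof that Randomization with Itemset Constraints is Hard}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A data mining result can be tested by comparing it with results on random datasets that agree with what is already known about the data. Hanhij\"arvi et al.\ showed that if this knowledge consists of the row margins, the column margins and the frequencies of some itemsets, then such datasets cannot be sampled uniformly in polynomial time unless $\rp=\np$, even when one of them is given. Their proof encodes Hamiltonian cycles with six groups of attributes and then counts the encodings of each cycle.

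In this paper we prove the same theorem by a direct reduction from \prname{Clique}. The dataset has one column per node and a single 1 in each column, and the first row of a random sample is a random clique. The proof takes a few lines and relies only on the $\np$-completeness of \prname{Clique}. It also covers approximately uniform sampling.
\end{abstract}

\section{Introduction}

Randomization is a standard way of deciding whether a pattern found in a dataset should surprise us.

Suppose that we know the row and column sums of a 0--1 dataset $D$, and also how often certain sets of columns occur together. Can we efficiently draw a random dataset with the same statistics? Finding one such dataset is no problem, since we have $D$. Nevertheless, Hanhij\"arvi, Ojala, Vuokko, Puolam\"aki, Tatti and Mannila~\cite{Hanhijarvi09} proved that drawing one uniformly is intractable. We show that the reason can be seen in a single row of the data.

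\paragraph{Example}
Take the graph with nodes $a,b,c,d$ and edges $ab,ac,bc,cd$. Does it contain a triangle? To find out by sampling, we add a separate triangle $xyz$ and form the dataset on the left in Figure~\ref{fig:example}. The first row holds the new triangle, and each old node has a row to itself.

\begin{figure}[t]
\centering
\setlength{\tabcolsep}{2.5pt}
\begin{tabular}{ccc|cccc}
$x$&$y$&$z$&$a$&$b$&$c$&$d$\\
\hline
1&1&1&0&0&0&0\\
\hline
0&0&0&1&0&0&0\\
0&0&0&0&1&0&0\\
0&0&0&0&0&1&0\\
0&0&0&0&0&0&1\\
\hline
\end{tabular}
\qquad
\begin{tabular}{ccc|cccc}
$x$&$y$&$z$&$a$&$b$&$c$&$d$\\
\hline
0&0&0&1&1&1&0\\
\hline
1&0&0&0&0&0&0\\
0&1&0&0&0&0&0\\
0&0&1&0&0&0&0\\
0&0&0&0&0&0&1\\
\hline
\end{tabular}
\caption{The input dataset (left) and a sample that reveals the triangle $abc$ (right).}
\label{fig:example}
\end{figure}

Two nonadjacent nodes never share a row. We ask the sampler to preserve these zero frequencies, together with the row and column sums. The first row of a sample then consists of three pairwise adjacent nodes, so it is $xyz$ or $abc$. In both cases the other four nodes can fill the other four rows in $4!$ ways. Hence the sampler hands us the triangle $abc$ with probability $1/2$.

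\paragraph{Contents of the paper}
Our proof is this example with triangles replaced by cliques of size $k$. Section~\ref{sec:prel} fixes the notation and Section~\ref{sec:prob} defines the sampling problem. The theorem is stated and proved in Section~\ref{sec:compres}, and Section~\ref{sec:concl} sums up what has become simpler.

\paragraph{Related work}
The problem and the theorem are due to Hanhij\"arvi et al.~\cite[Theorem~1]{Hanhijarvi09}, and theirs is the only earlier proof that we know of. It starts from the $\np$-complete problem of deciding whether a graph has a Hamiltonian cycle other than a given one. We keep its final step, in which a sample is compared with a known solution, and replace the rest. Deriving $\rp=\np$ from a sampler, by making the wanted solutions numerous enough, goes back to Jerrum, Valiant and Vazirani~\cite{Jerrum86}.

Deciding whether any dataset has prescribed itemset frequencies is known to be $\np$-hard~\cite{Calders04,Mielikainen03,Tatti06}, and Calders~\cite{Calders07} studies variants in which the length and the number of rows are bounded. These results concern existence, which is trivial in our setting. The use of pairs with frequency zero to express the constraints of a graph comes from this literature. See, for instance, the reduction from 3-colorability by Wang and Wu~\cite{Wang12}, which builds on one by Calders. Adding a trivial solution to an instance is also a familiar device, known from the exercise that it is $\np$-complete to decide whether a formula has two satisfying assignments. Our contribution is the choice of margins that turns these ingredients into a proof with no gadgets.

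Sampling with fixed margins alone is used for significance testing in~\cite{Gionis07}. Preti et al.~\cite{Preti23} show that if the total number of $2\times2$ all-ones submatrices is fixed as well, then moves of bounded size do not always connect the datasets. That obstruction concerns local Markov chains, whereas the theorem proved here concerns all polynomial algorithms.

\section{Preliminaries}\label{sec:prel}

A \emph{dataset} is a 0--1 matrix, and its \emph{margins} are its row sums and column sums. We identify a row with the set of columns in which it has a~1. An \emph{itemset} is a set of columns, and its \emph{frequency} is the number of rows that contain it.

For a dataset $D$ and a family of itemsets $\F$, let $\Omega(D,\F)$ be the set of datasets that agree with $D$ in size, in every margin, and in the frequency of every itemset of $\F$.

\section{Problem Statement}\label{sec:prob}

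We study the following problem from~\cite{Hanhijarvi09}.

\begin{prob}[ItemsetMargins]
On input $D$ and $\F$, output a uniformly random member of $\Omega(D,\F)$.
\end{prob}

Since $D\in\Omega(D,\F)$, the input supplies both the constraints and an example of a dataset that satisfies them.

\section{Complexity Results}\label{sec:compres}

We now prove the hardness theorem, and then extend it to approximate sampling.

\begin{theorem}[\cite{Hanhijarvi09}]\label{thr:main}
If \prname{ItemsetMargins} has a random polynomial algorithm, then $\rp=\np$. This holds even though the algorithm receives a dataset satisfying the constraints.
\end{theorem}

By a random polynomial algorithm we mean one that runs in polynomial time and may draw independent random numbers. A decision problem is in $\rp$ if some such algorithm never accepts a no-instance and accepts each yes-instance with probability at least $1/2$. The class $\rp$ is contained in $\np$ and closed under polynomial many-one reductions. It is therefore enough to place one $\np$-complete problem in $\rp$.

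We use \prname{Clique}: given a graph $G$ and an integer $k$, does $G$ have a \emph{$k$-clique}, that is, a set of $k$ pairwise adjacent nodes? This problem is $\np$-complete~\cite{Karp72}.

Let $v_1,\ldots,v_M$ be the nodes of $G$. We may assume that $2\le k\le M$, the other cases being trivial. Let $H$ be the disjoint union of $G$ and a clique $K$ on $k$ new nodes. The columns of our dataset are the nodes of $H$, and we set
\begin{align*}
D&=\text{the dataset with rows } K,\{v_1\},\ldots,\{v_M\},\\
\F&=\text{all pairs of distinct nonadjacent nodes of } H.
\end{align*}
Both can be written down in polynomial time.

\begin{lemma}\label{lem:rows}
The members of $\Omega(D,\F)$ are exactly the datasets whose first row is a $k$-clique of $H$ and whose other $M$ rows list the remaining $M$ nodes, one per row, in any order.
\end{lemma}

\begin{proof}
A dataset has the margins of $D$ if and only if its rows partition the nodes of $H$ into sets of sizes $k,1,\ldots,1$, in this order. In such a dataset only the first row can contain a pair. So all pairs in $\F$ have frequency $0$, as they do in $D$, if and only if the first row is a clique.
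\end{proof}

\begin{proof}[Proof of Theorem~\ref{thr:main}]
Run the assumed algorithm on $D$ and $\F$, and accept if the first row of the output is not $K$.

Let $c$ be the number of $k$-cliques of $G$. No edge joins $K$ to $G$, so the $k$-cliques of $H$ are these $c$ cliques and $K$. By Lemma~\ref{lem:rows}, each of them is the first row of exactly $M!$ members of $\Omega(D,\F)$. Thus we accept with probability $c/(c+1)$. This is $0$ if $G$ has no $k$-clique and at least $1/2$ otherwise. Hence \prname{Clique} is in $\rp$, and $\rp=\np$.
\end{proof}

The proof shows that the problem is hard already when every column margin is $1$ and every itemset is a pair with frequency $0$.

Exact uniformity is not essential either. This is worth recording, because an algorithm that uses a bounded number of fair coin flips cannot produce a probability such as the $1/48$ required in our example. Say that an algorithm has \emph{error} at most $\delta$ if, on every input, the probability of every set of outputs is within $\delta$ of its probability under the uniform distribution on $\Omega(D,\F)$.

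\begin{corollary}\label{cor:approx}
Let $\delta<1$ be a constant. If \prname{ItemsetMargins} has a random polynomial algorithm with error at most $\delta$, then $\rp=\np$.
\end{corollary}

\begin{proof}
Fix a positive integer $t$ with $t/(t+1)>\delta$, and apply the construction to $t$ disjoint copies of $G$. Accept if the first row of the output is a $k$-clique in one of the copies. A no-instance is never accepted. For a yes-instance we have $c\ge t$, so we accept with probability at least $t/(t+1)-\delta$. This is a positive constant, and a constant number of independent runs raises it to $1/2$.
\end{proof}

The corollary also covers exact samplers that run in expected polynomial time. By Markov's inequality, stopping such a sampler at twice its time bound causes an error of at most $1/2$.

\section{Conclusions}\label{sec:concl}

We have proved that \prname{ItemsetMargins} is hard by storing the solution of a graph problem in one row. In~\cite{Hanhijarvi09} the solution is a permutation spread over all the rows. Auxiliary attributes, up to the order of $M^3$ of them for $M$ nodes, are then needed to express adjacency, to simulate inequalities and to level the row sums, and a separate lemma has to count their configurations.

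In our reduction the row margins are part of the encoding. The first margin sets the size of the clique, and the others keep the remaining rows too short to violate any constraint. There are no auxiliary attributes, and the count is just $M!$. Since the example dataset comes from adding a disjoint clique, no hardness result about second solutions is needed either.

\end{document}
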